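# Finding item parameters in categorical data of any test length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grade of Membership (GoM) model explains the responses of $N$ subjects to $J$ items by mixed memberships and a matrix of item parameters. The known error bounds of spectral methods for the item parameters are at best of order $\sqrt{\log N/(\rho J)}$, where $\rho$ measures sparsity, so they do not improve when subjects are added. We determine the minimax rate for every test length and sparsity level. Suppose that a constant fraction of the subjects are pure and that the fraction of mixed subjects within distance $t$ of a pure one is $O(t^\alpha)$. Then the rate is $(\rho N)^{-1/2}+(\rho^2NJ)^{-1/2}+\delta^{1+\alpha}$ for an explicit $\delta$. For dense data, $\delta\asymp J^{-2}$ when $J\le\log N$ and $\delta\asymp(J\log^3N)^{-1/2}$ otherwise. In particular, the rate $N^{-1/2}$ is attainable if and only if $J\gtrsim N^{1/(1+\alpha)}/\log^3N$. We also find the minimax rate when pure subjects are scarce and mixed subjects are unrestricted. Both rates are attained in polynomial time.

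**Keywords:** Categorical data; Grade of Membership model; minimax rate; sparsity; margin condition

## 1. Introduction

Questionnaires and educational tests record the categorical responses of many subjects to a list of items. The GoM model [1] summarizes such data by $K$ latent classes. A matrix $\Theta$ gives each class's expected response to each item, and a matrix $\Pi$ gives each subject's weight in each class. The classes are interpreted by reading $\Theta$.

Qing [2] proposed two spectral algorithms for responses in $\{0,\dots,M\}$. The main theorem of [2] assumes $J\asymp N$ and $\rho\max(N,J)\ge M^2\log(N+J)$. It bounds both the per-subject error for $\Pi$ and the relative error for $\Theta$ by $O(\sqrt{\log N/(\rho N)})$. This leaves three questions.

(a) How well can $\Theta$ be estimated when $J\ll N$? Three of the four datasets in [2] have at most 40 items.

(b) Can $\Theta$ be estimated when the data are too sparse to estimate individual memberships?

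(c) Which rates are optimal?

We answer these questions as follows.

- Under a margin condition with exponent $\alpha\ge0$ on the mixed subjects, we find the minimax rate for $\Theta$ up to constant factors (Theorems 2 and 3). For example, take dense data with $K=3$, a constant fraction of pure subjects, and mixed memberships drawn from a bounded density, as in the simulations of [2]. With only $J=N^{1/3}$ items our error is $O(N^{-1/2})$. Earlier bounds are no better than $N^{-1/6}\sqrt{\log N}$.
- Without a margin condition, we find the minimax rate in terms of the number of pure subjects (Theorems 1 and 3). Theorem 1 recovers both rates of [2] as a special case, and it needs neither $J\asymp N$ nor a sparsity assumption.
- We characterize when $\Theta$ can be estimated consistently. This can be possible even if the expected number of nonzero responses per subject tends to zero.

Section 2 reviews related works and Section 3 sets up the model. Section 4 gives the algorithms, Section 5 states their guarantees, and Section 6 concludes. The proofs are in the Appendix.

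## 2. Related works

Chen and Gu [3] introduced spectral estimation of the GoM model for binary responses. Chen, Huang and Gu [4] proved entrywise bounds for polytomous and locally dependent responses. Xu and Gu [5] added covariates and a correction for heteroskedasticity, and Qing [6] treated sub-Gaussian responses. These methods represent each class by one selected subject, and their guarantees assume one pure subject per class. By Theorem 3(i) with $m=1$, no guarantee of this kind can beat $\min\{1,\sqrt{\log N/(\rho J)}\}$ in our model, which has no covariates. For a matrix-valued version, Snider et al. [7] obtained a nearly minimax rate for reconstructing the mean.

Several works profit from having many pure points by averaging them. They include subset smoothing [8], the pseudo-points of Jin et al. [9], and the estimator of Noskov and Panov [10] for dense networks. The last two select points by their estimated positions, which must therefore be accurate. Our final algorithm also averages, but its weights are nearly unbiased estimates of a kernel that can be much narrower than the noise in one subject's position. For admixture models, Nguyen [11] bounded the posterior contraction of the latent polytope, and [12] gives minimax rates under Dirichlet memberships. We assume no parametric law for the memberships.

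The closest work in method is that of Carpentier, Delattre, Roquain and Verzelen [13]. They estimate the smallest mean of a Gaussian sequence by inverting Chebyshev tests, and they prove optimality by moment matching; see also [14]. We use both ideas. The factor $\log^2(eN/m)/\log^{3/2}N$ in the dense regime of Theorem 1 first appeared in their scalar problem. Here the simplex lies in an unknown subspace, the noise is discrete with unknown variances, and only finitely many moments can be estimated.

We also borrow reduction to one-dimensional moments [15], unbiased moment estimation from Bernoulli trials [16], and estimation of support functions [17]. Our subspace step combines Grothendieck's inequality [18], the Fantope relaxation [19] and diagonal imputation [20]. Inequality (A.7) below is a random version of known bounds for symmetric polynomials of centered vectors [21]. Condition 2 is modelled on the margin condition of classification [22].

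## 3. The Grade of Membership (GoM) model

Let $\Pi\in[0,1]^{N\times K}$ have rows $\pi_i'$ that sum to one. Let $\Theta=\rho B$ with $B\in[0,1]^{J\times K}$ and $0<\rho\le M$. We observe independent responses
$$R(i,j)\sim\mathrm{Binomial}\big(M,\mathscr R(i,j)/M\big),\qquad \mathscr R=\Pi\Theta'.$$
Subject $i$ is *pure* in class $k$ if $\pi_i=e_k$. As in [2], $K\ge2$ is fixed and the factors are well conditioned.

**Condition 1.** $\sigma_K(\Pi)\ge c_0\sqrt N$ and $\sigma_K(B)\ge c_0\sqrt J$ for a constant $c_0\in(0,1)$.

The loss is
$$\mathrm{err}(\hat\Theta)=\min_{\mathcal P}\|\hat\Theta-\Theta\mathcal P\|_F/\|\Theta\|_F,$$
where $\mathcal P$ ranges over the permutation matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $c_0$ and the exponent $\alpha$ of Condition 2 below. "With high probability" (w.h.p.) means with probability at least $1-CN^{-c}$.

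**Table 1.** Main symbols.

| Symbol | Definition | Meaning |
|---|---|---|
| $n$, $p$ | $MJ$, $\rho/M$ | trials per subject; bound on their success probability |
| $d$ | $\rho J=np$ | bound on the expected row sum |
| $\varepsilon$ | $(\rho N)^{-1/2}+(\rho^2NJ)^{-1/2}$ | subspace error |
| $w$ | $\min\{1,\sqrt{\log N/d}\}$ | uniform noise level of the subjects |
| $L$ | $\min\{n,\ \log N/\log(e+\log N/d)\}$ | number of usable moments |
| $\delta$ | $w/L^2$ | resolution at a vertex |
| $\delta_m$ | $\delta\log^2(eN/m)$ | resolution with $m$ pure subjects |

## 4. Algorithms

Place $R(i,j)$ ones uniformly at random among $M$ positions. This turns row $i$ into $n$ independent Bernoulli *trials* $X_{ia}$. If trial $a$ belongs to item $j(a)$, its mean is $pB(j(a),:)\pi_i$.

We begin with the oracle case, in which we know a basis $Q$ of the column space of $B$. Then $B=QA$, and it remains to find the $K\times K$ matrix $A$. Call a set $g$ of $K$ trials a *parcel*. Let $Q_g$ and $B_g$ collect the corresponding rows of $Q$ and $B$, and let $X_{ig}$ collect the corresponding trials of subject $i$. If $Q_g$ is invertible, then
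$$Y_{ig}=p^{-1}Q_g^{-1}X_{ig}\tag{1}$$
has mean $A\pi_i$. Disjoint parcels give independent estimates of this same vector, so their products estimate polynomials in $A\pi_i$ without bias.

The points $A\pi_i$ lie in a simplex with support function $f_A(u)=\max_k u'Ae_k$. A constant number of its values determine $A$. Fix a finite $(c_0^2/800)$-net $\mathcal U$ of the unit sphere of $\mathbb R^K$.

**Lemma 1.** *Let the $K\times K$ matrices $A$ and $\hat A$ have columns in the unit ball, with $\sigma_K(A)\ge c_0/2$. Then*
$$\min_{\mathcal P}\|\hat A-A\mathcal P\|_F\le C\max_{u\in\mathcal U}|f_{\hat A}(u)-f_A(u)|.$$

We now turn to the real case. The tuning constants $c_1,c_2,c_3,C_1,C_2$ are chosen in the Appendix. If a step is undefined, the algorithm returns $\hat\Theta=0$ and uniform memberships.

### 4.1. The basis and the parcels

Write $R_i=R(i,:)'$ and $\Gamma_i=R_iR_i'-\mathrm{diag}(R_i)$. For a set $S$ of subjects, put $\hat G_S=(\rho^2|S|)^{-1}\sum_{i\in S}\Gamma_i$.

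**Algorithm 1: Basis$(S,S')$.**

1. Let $\hat F$ maximize $\langle\hat G_S,F\rangle$ subject to $0\preceq F\preceq I$, $\mathrm{tr}F=K$ and $\max_jF(j,j)\le K/(c_0^2J)$.
2. Set $W=\sqrt J\hat F\hat U$, where $\hat U$ holds the top $K$ eigenvectors of $\hat F$. Set $H_0=\hat G_{S'}W/J$.
3. Iterate $H_{l+1}=H_0+\Xi(H_l)W/n$ for $\lceil\log_2(Nn)\rceil$ steps. Here $\Xi(H)$ is the diagonal part of $H(W'H/J)^{-1}H'$, clipped to $[0,1]$.
4. Return a basis $Q$ of the column space of the last iterate, with $Q'Q=JI$.

Given $Q$, set $q=\lfloor c_0^2n/(12K^2)\rfloor$. Choose $3q$ disjoint parcels with $\sigma_K(Q_g)\ge c_1$, one after another. Divide them into three *blocks* of $q$ parcels, and define $Y_{ig}$ by (1). The *pilot* of subject $i$ is the average of $Y_{ig}$ over block 2, projected onto the unit ball.

Set $h=C_1(w+\varepsilon)$ and $D=\lfloor c_2L\rfloor$. For $x\in\mathbb R^q$, let $\mathsf U_k(x)$ be the average of all products of $k$ distinct coordinates of $x$, with $\mathsf U_0=1$. For a polynomial $P$ of degree at most $D$, a unit vector $u$ and a number $s$, define
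$$P[i;u,s]=\sum_{k=0}^D\frac{P^{(k)}(0)}{k!}\,\mathsf U_k\big((x_{ig})_{g\in\text{block }1}\big),\qquad x_{ig}=1+\frac{u'Y_{ig}-s}{3h}.\tag{2}$$

### 4.2. The GoM-CT algorithm

CT stands for Chebyshev tests. The Chebyshev polynomial $T_D$ is bounded by one on $[-1,1]$ and grows rapidly to the right of $1$. It therefore detects subjects that lie beyond a proposed supporting hyperplane.

**Algorithm 2: GoM-CT.**

1. Assign the subjects independently and uniformly to groups $S_1,\dots,S_5$. Set $Q=\mathrm{Basis}(S_1,S_2)$ and $\tilde Q=\mathrm{Basis}(S_3,S_4)$.
2. For $i\notin S_1\cup S_2$, let $z_i$ be the pilot built from $Q$. For $i\in S_1\cup S_2$, let $z_i=Q'\tilde Q\tilde z_i/J$, where $\tilde z_i$ is the pilot built from $\tilde Q$. All later steps use the parcels of $Q$.
3. For each $u\in\mathcal U$, set $s_0=\max_{i\in S_3}u'z_i$ and $\mathcal I=\{i\in S_3:u'z_i\ge s_0-3h\}$. Compute $\Phi(s)=\sum_{i\in\mathcal I}T_D[i;u,s]$ on the grid of mesh $h/D^2$ in $[s_0-2h,s_0+h]$. Let $\hat f(u)$ be the largest of $\max_{i\le N}u'z_i-h$ and the grid points with $\Phi(s)>3N$.
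4. Let $\hat A$ minimize $\max_{u\in\mathcal U}|f_{\hat A}(u)-\hat f(u)|$ over matrices with columns in the unit ball.
5. Return $\hat\Theta=\rho Q\hat A$, clipped to $[0,\rho]$. Let $\hat\Pi(i,:)'$ minimize $\|\hat A\pi-z_i\|$ over probability vectors $\pi$.

### 4.3. The GoM-KA algorithm

KA stands for kernel averaging. Given $\alpha\ge0$, set $\nu=\lfloor c_3L\rfloor$ and take the following power of the Fejér kernel:
$$\varphi(x)=\left(\frac{1-T_\nu(x)}{\nu^2(1-x)}\right)^{\lceil\alpha\rceil+2}.$$

**Algorithm 3: GoM-KA.**

1. Run GoM-CT. If $\varepsilon>\delta$, return $\hat\Theta_*=\hat\Theta$.
2. For each $k$, let $u$ be the unit vector along $(\hat A')^{-1}e_k$. Set $s=u'\hat Ae_k+C_2\delta$ and $\mathcal I=\{i\in S_5:u'z_i\ge s-3h\}$. With $\bar Y_i$ the average of $Y_{ig}$ over block 3, set
$$\hat A_*e_k=\frac{\sum_{i\in\mathcal I}\varphi[i;u,s]\,\bar Y_i}{\sum_{i\in\mathcal I}\varphi[i;u,s]}.$$
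3. Return $\hat\Theta_*=\rho Q\hat A_*$, clipped to $[0,\rho]$.

For fixed $K$, both algorithms take time polynomial in $N$, $J$ and $M$. Algorithm 1 solves one semidefinite program, and a parcel is found among at most $n^K$ candidates. The values $\mathsf U_k$ are read from the coefficients of $\prod_g(1+zx_g)$. Step 4 of GoM-CT becomes a constant number of convex programs once we enumerate which column attains each maximum.

## 5. Asymptotic consistency and minimax rates

Let $\mathcal G_m$ be the set of pairs $(\Pi,\Theta)$ that satisfy Condition 1 and have at least $m\ge1$ pure subjects in each class.

**Theorem 1.** *For all $N,J,M,\rho$ and $(\Pi,\Theta)\in\mathcal G_m$, with high probability there is a permutation matrix $\mathcal P$ such that GoM-CT satisfies*
$$\frac{\|\hat\Theta-\Theta\mathcal P\|_F}{\|\Theta\|_F}\le C(\varepsilon+\delta_m),\qquad \max_{i\le N}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1\le C(\varepsilon+w).$$

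GoM-CT does not use $m$. Under the assumptions of [2] we have $L\asymp\log N$, and $m=1$ gives $O(\sqrt{\log N/(\rho N)})$ for both errors. Under the same assumptions, the error for $\Theta$ falls to $O((\rho N)^{-1/2})$ once $m\ge N\exp(-\log^{3/4}N)$.

The term $\delta_m$ is caused by mixed subjects that are almost pure. The next condition limits their number.

**Condition 2.** Each class has at least $c_0N$ pure subjects, and for all $k$ and $t>0$,
$$\#\{i:1-t\le\Pi(i,k)<1\}\le (Nt^\alpha+\log N)/c_0.$$

Let $\mathcal H_\alpha$ be the set of pairs that satisfy Conditions 1 and 2. For $\alpha=0$ the displayed inequality always holds. If the mixed memberships are drawn independently from a bounded density on the simplex, it holds w.h.p. with $\alpha=K-1$ and small enough $c_0$, by Bernstein's inequality at dyadic values of $t$.

**Theorem 2.** *Let $\alpha\ge0$ and $M\le J$. For $(\Pi,\Theta)\in\mathcal H_\alpha$, with high probability GoM-KA satisfies*
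$$\mathrm{err}(\hat\Theta_*)\le C\left(\frac1{\sqrt{\rho N}}+\frac1{\rho\sqrt{NJ}}+\delta^{1+\alpha}\right).$$

Neither bound for $\Theta$ can be improved.

**Theorem 3.** *Let $c_0\le1/(8K)$, $J\ge2K$, $0<\rho\le M$, and let $N$ exceed a constant. Every estimator $\hat\Theta$ satisfies:*

*(i) $\ \sup_{\mathcal G_m}\mathbb P\big(\mathrm{err}(\hat\Theta)\ge c\min\{1,\varepsilon+\delta_m\}\big)\ge1/5$ for $1\le m\le N/(32K)$;*

*(ii) $\ \sup_{\mathcal H_\alpha}\mathbb P\big(\mathrm{err}(\hat\Theta)\ge c\min\{1,\varepsilon+\delta^{1+\alpha}\}\big)\ge1/5$ for $\alpha\ge0$.*

We record two consequences. First, for dense data ($\rho\asymp M\asymp1$) the minimax rate over $\mathcal H_\alpha$ is
$$\frac1{\sqrt N}+\begin{cases}J^{-2(1+\alpha)},&J\le\log N,\\ (J\log^3N)^{-(1+\alpha)/2},&J>\log N.\end{cases}$$
Thus the rate $N^{-1/2}$, which we would have if $\Pi$ were known, is attainable exactly when $J\gtrsim N^{1/(1+\alpha)}/\log^3N$.

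Second, as $N\to\infty$ we have $\delta\to0$ if and only if $L\to\infty$. So $\Theta$ can be estimated consistently over $\mathcal H_\alpha$ if and only if
$$\rho N\to\infty,\qquad\rho^2NJ\to\infty,\qquad MJ\to\infty,\qquad\rho J\ge N^{-o(1)}.$$

**Remark 1.** The proof of Theorem 2 is unchanged if GoM-KA is run with any fixed upper bound on $\alpha$.

Knowledge of $\rho$ is also unnecessary. The average entry of $\mathscr R$ lies between $\|\mathscr R\|_F^2/(\rho NJ)\ge c_0^4\rho$ and $\rho$. Let $\bar R$ be the average entry of $R$. Round $2\bar R/c_0^4$ up to a power of two and cap it at $M$. Outside an event of probability $O(1/(\rho NJ))$, the result is one of $O(1)$ fixed values in $[\rho,8\rho/c_0^4]$. Each is a valid sparsity parameter with $c_0^5/8$ in place of $c_0$, so a union bound applies.

## 6. Conclusion

We have determined how the accuracy of the item parameters depends on the number of subjects, the test length, the sparsity, and the number of subjects at or near a vertex. The item parameters can be estimated far more accurately than any one membership. We claim optimality only for $\Theta$, with $K$ fixed and independent responses. Our constants are not optimized, and we have not tested the algorithms numerically. The rate under a margin condition with a vanishing fraction of pure subjects remains open.

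## Appendix A. Proofs under GoM

Write $\|Z\|_{\infty\to1}=\max x'Zy$, the maximum being over sign vectors $x,y$. We use these standard facts.

- **Bernstein's inequality.** A sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, has modulus at most $C(\sigma\sqrt t+bt)$ with probability at least $1-2e^{-t}$.
- **Grothendieck's inequality.** For $F\succeq0$, $|\langle Z,F\rangle|\le2\|Z\|_{\infty\to1}\max_jF(j,j)$.
- **The Khintchine–Kahane inequality.** For Euclidean vectors $y_a$ and independent random signs $\epsilon_a$, $\|\sum\epsilon_ay_a\|_{L^8}\le C(\sum\|y_a\|^2)^{1/2}$.
- **Polynomial inequalities.** Let $\deg P\le D$. On an interval of length at least 2, $\max|P^{(1)}|\le D^2\max|P|$ (A. Markov). For complex $z$, $|P(z)|\le(2|z|+1)^D\max_{[-1,1]}|P|$ (S. Bernstein).

### A.1. Proof of Lemma 1

Let $\kappa=c_0/2$, $\eta_0=\kappa^2/200$ and $a_k=Ae_k$. Let $\zeta$ be the maximum in the statement. We may assume $\zeta\le\eta_0$. Both support functions are homogeneous and 1-Lipschitz, so $|f_{\hat A}(u)-f_A(u)|\le3\eta_0\|u\|$ for all $u$.

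Let $u_k$ be the unit vector along $(A')^{-1}e_k$. For $l\ne k$,
$$u'(a_k-a_l)\ge\kappa-2\|u-u_k\|.$$
Let $\hat a_k$ be a column of $\hat A$ that attains $f_{\hat A}(u_k)$. Then $u_k'(\hat a_k-a_k)\ge-3\eta_0$, and $(u_k+\kappa y/2)'(\hat a_k-a_k)\le6\eta_0$ for every unit vector $y$. Hence $\|\hat a_k-a_k\|\le18\eta_0/\kappa\le\kappa/10$. In particular, the $\hat a_k$ are distinct and exhaust the columns of $\hat A$.

If $u\in\mathcal U$ and $\|u-u_k\|\le\kappa/4$, both support functions are therefore attained at index $k$. For such $u$ we get $|u'(\hat a_k-a_k)|\le\zeta$.

Take a unit vector $y$ parallel to $\hat a_k-a_k$ with $u_k'y\ge0$. Let $u\in\mathcal U$ be nearest to the normalization of $u_k+\kappa y/10$. Then $\|u-u_k\|\le\kappa/5+\eta_0\le\kappa/4$ and $u'y\ge\kappa/11-\eta_0\ge\kappa/12$. So $\|\hat a_k-a_k\|\le12\zeta/\kappa$. ∎

### A.2. Proof of Theorem 1

Fix any $\alpha\ge0$ and set $\eta=1/(20(1+\alpha))$. The value $\alpha=0$ suffices for Theorem 1 itself.

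All errors in Theorems 1 and 2 are bounded by a constant. If $d\ge\log N$ then $L\ge\frac12\log N$, so for large $N$ a bounded $L$ forces $w=1$. Both theorems are therefore trivial unless
$$N\ge N_0,\qquad L\ge L_0,\qquad\varepsilon\le1/L_0.\tag{A.1}$$
We assume (A.1), and we choose the large constants $L_0$ and then $N_0$ after all other constants. Then $n\ge L_0$, $d\ge N^{-1/8}$ and $\delta\le L_0^{-2}$. Put
$$v=\sqrt{d^{-1}+d^{-2}},\qquad\tau=vN^{2\eta-1/2},\qquad\varepsilon_1=v\sqrt{J/N}+vN^{\eta-1/2}.$$
Since $v\le\sqrt2N^{1/8}w$, $L\le\log N$ and $v\sqrt{J/N}\le\varepsilon$,
$$\tau\le wN^{-1/4}\le\delta,\qquad\varepsilon_1\le\varepsilon+\tau.\tag{A.2}$$

By Chebyshev's inequality, w.h.p. each group $S$ satisfies $|S|\ge N/6$ and $|S|^{-1}\sum_{i\in S}\pi_i\pi_i'\succeq c_0^2I/2$. If $m\ge\sqrt N$, then w.h.p. each group also contains at least $m/10$ pure subjects of each class. We condition on such a split. We need three lemmas.

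**Lemma 2.** *Let $A=Q'B/J$. With high probability, $\|B-QA\|_F\le C\sqrt J\varepsilon_1$. The same holds for $\tilde Q$.*

*Proof.* Let $P_B$ be the projection onto the column space of $B$. The matrix $G_S=|S|^{-1}\sum_{i\in S}B\pi_i\pi_i'B'$ has entries in $[0,1]$. It satisfies
$$G_S\succeq\tfrac12c_0^4JP_B,\qquad\mathbb E\hat G_S=G_S-\mathrm{diag}(G_S)/M.$$
Let $n_i=\sum_aX_{ia}$. Its $k$-th factorial moment is at most $d^k$. By symmetrization and the Khintchine–Kahane inequality, for fixed vectors with $\|y_a\|\le1$,
$$\|n_i\|_{L^8}\le C(1+d),\qquad\Big\|\sum_a(X_{ia}-\mathbb EX_{ia})y_a\Big\|_{L^8}\le C\sqrt{1+d}.\tag{A.3}$$

*Step 1: for any constant $\zeta>0$, w.h.p. $\|\hat G_S-G_S\|_{\infty\to1}\le\zeta J^2$ for $S=S_1$.*

First let $d\ge d_0$, where $d_0$ is a large constant. Restrict $R$ and $\mathscr R$ to the rows in $S$, and put $E=R-\mathscr R$. We have
$$\rho^2|S|(\hat G_S-G_S)=R'E+E'\mathscr R-\mathrm{diag}(R'\mathbf 1).$$
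The $\infty\to1$ norm of this matrix is at most
$$2d\|E\|_{\infty\to1}+\sum_{i\in S}\big[(n_i-d)_+(n_i+d)+n_i\big].$$
By (A.3), each summand has $L^2$ norm $O(d^{3/2})$, so the sum is $O(Nd^{3/2})$ w.h.p. Bernstein's inequality for the trials and a union bound over signs give, w.h.p.,
$$\|E\|_{\infty\to1}\lesssim\sqrt{Nd(N+J)}+N+J.$$
Dividing by $|S|d^2$ gives $\|\hat G_S-G_S\|_{\infty\to1}/J^2\lesssim d^{-1/2}+\varepsilon$. This is small enough when $d_0$ and $L_0$ are large.

Now let $d<d_0$. For sign vectors $x,y$ we have $|x'\Gamma_iy|\le n_i(n_i-1)$. The second moment of this bound is at most $d^4+4d^3+2d^2=O(d^2)$. For an integer $T\ge2$,
$$\mathbb E\big[n_i(n_i-1)1\{n_i>T\}\big]\le d^3/(T-1).$$
Take $T$ to be a large constant. By Chebyshev's inequality and $Nd^2\ge N^{3/4}$, the terms with $n_i>T$ and their expectations contribute at most $\zeta|S|d^2/3$ to $\|\sum_i(\Gamma_i-\mathbb E\Gamma_i)\|_{\infty\to1}$ w.h.p.

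For the remaining terms, Bernstein's inequality and a union bound give $O(d\sqrt{Nt}+T^2t)$ with $t=J+\log N$. This is at most $\zeta|S|d^2/3$, because $t/(Nd^2)\le\varepsilon^2+N^{-3/4}\log N$. Finally, $\|\mathrm{diag}(G_S)/M\|_{\infty\to1}\le J^2/n\le\zeta J^2/3$.

*Step 2: the matrix $W$.* The projection $P_B$ is feasible in Algorithm 1, since $P_B(j,j)\le K/\sigma_K^2(B)$. We also have $\|\hat F\|_F^2\le K$. Optimality of $\hat F$ and Grothendieck's inequality now give
$$\tfrac14c_0^4J\|\hat F-P_B\|_F^2\le\tfrac12c_0^4J\langle P_B,I-\hat F\rangle\le\langle G_S,P_B-\hat F\rangle\le\langle\hat G_S-G_S,\hat F-P_B\rangle\le4K\zeta J/c_0^2.$$
Choose $\zeta$ so that $\|\hat F-P_B\|_F\le1/4$. Then $\sigma_K(P_BW)\ge(3/4-1/4)\sqrt J$. Moreover $\|W\|\le\sqrt J$, and the rows of $W$ are bounded because $\|W(j,:)\|^2\le J\hat F(j,j)\le K/c_0^2$.

*Step 3: the noise in $H_0$.* Condition on $W$. For $i\in S_2$, put $\xi_i=(\Gamma_i-\mathbb E\Gamma_i)W/(\rho^2J^{3/2})$.

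Let $\|Z\|_F=1$ and $b_a=\|Z(j(a),:)\|$. Then $\sum_apb_a^2=\rho$, and
$$\langle Z,\Gamma_iW\rangle=\sum_{a\ne a'}f_{aa'}X_{ia}X_{ia'}\quad\text{with}\quad|f_{aa'}|\le Cb_a.$$
Expanding in the centered trials bounds the variance of this sum by
$$C\sum_ap\Big(\sum_{a'}p(b_a+b_{a'})\Big)^2+C\sum_{a,a'}p^2(b_a+b_{a'})^2\le C\rho(d^2+d).$$
So $\xi_i$, as a vector in $\mathbb R^{JK}$, has covariance at most $Cv^2I$.

Put $E_i=R_i-\mathbb ER_i$. Up to a deterministic matrix, $\Gamma_iW$ equals $E_iR_i'W+(\mathbb ER_i)E_i'W-\mathrm{diag}(E_i)W$. By (A.3), this has $L^4$ norm $O((1+d)^{3/2})$. Since $d\ge N^{-1/8}$, we get $\mathbb E\|\xi_i\|_F^4\lesssim J^2v^4N^{1/2}$.

Now expand $\|\sum_i\xi_i\|_F^2$. The diagonal part has mean $O(NJv^2)$ and variance $O(N^{3/2}J^2v^4)$. The off-diagonal part has mean zero and variance $O(N^2Jv^4)$. By Chebyshev's inequality, the total is $O(Nv^2(J+N^{2\eta}))$ w.h.p. Hence $\|H_0-\mathbb EH_0\|_F\le C\sqrt J\varepsilon_1$.

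*Step 4: the diagonal bias.* Let $G=G_{S_2}$ and $H_*=GW/J$. The rows of $H_*$ are bounded, and $\Lambda=W'H_*/J\succeq c_0^4I/8$ by Step 2. So $\sigma_K(H_*)\ge c\sqrt J$, and $H_*$ has the same column space as $B$. Since $G$ has rank $K$, we have $G=H_*\Lambda^{-1}H_*'$.

Put $r_l=\|H_l-H_*\|_F/\sqrt J$, so that $\|W'H_l/J-\Lambda\|\le r_l$. If $r_l$ is below a small constant, then
$$|\Xi(H_l)(j,j)-G(j,j)|\le C\big(\|H_l(j,:)-H_*(j,:)\|+r_l\big).$$
Indeed, this follows by expansion when the row difference is at most one, and by clipping otherwise.

Because $\mathbb EH_0=H_*-\mathrm{diag}(G)W/n$, we obtain $r_0\le C\varepsilon_1+C/n$ and, inductively,
$$r_{l+1}\le C\varepsilon_1+Cr_l/n\le C\varepsilon_1+r_l/2.$$
Since $\varepsilon_1\ge(Nn)^{-1/2}$, the last iterate $H$ satisfies $\|H-H_*\|_F\le C\sqrt J\varepsilon_1$. Write $B=H_*Z$ with $\|Z\|\le C$. As $QA$ is the projection of $B$ onto the column space of $H$,
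$$\|B-QA\|_F\le\|(H_*-H)Z\|_F\le C\sqrt J\varepsilon_1.\qquad∎$$

The columns of $A$ lie in the unit ball, and Lemma 2 gives $\sigma_K(A)\ge c_0/2$. Put $A_g=Q_g^{-1}B_g$, and let $\bar A$ be its average over block 1. Given $Q$, for $i\notin S_1\cup S_2$ the vectors $Y_{ig}$ are independent, with
$$\mathbb EY_{ig}=A_g\pi_i,\qquad\mathbb E\|Y_{ig}-A_g\pi_i\|^2\le C/p.\tag{A.4}$$

**Lemma 3.** *For suitable $c_1$ and $C_1\ge1$, with high probability the parcels exist and*
$$q^{-1}\sum_g\|A_g-A\|_F^2\le C\varepsilon_1^2,\tag{A.5}$$
$$\max_{i\le N}\|z_i-\bar A\pi_i\|\le h.\tag{A.6}$$

*Proof.* Let $y$ be a unit vector. The numbers $(B(j(a),:)y)^2$ are at most $K$ and have average at least $c_0^2$. So at least $c_0^2n/(2K)$ trials satisfy $|B(j(a),:)y|\ge c_0/2$.

Let $c'=(c_0/2)^KK^{1-K}$ and $c_1=c'/(2\sqrt K)$. Call a trial bad if its row of $B-QA$ has norm above $c_1$. By Lemma 2, fewer than $c_0^2n/(4K)$ trials are bad. At most $3Kq\le c_0^2n/(4K)$ trials are ever used.

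At each stage we can therefore pick $K$ unused trials, none of them bad, whose rows of $B$ are each at distance at least $c_0/2$ from the span of the preceding ones. For this parcel, $|\det B_g|\ge(c_0/2)^K$ and $\|B_g\|\le K$. Thus $\sigma_K(B_g)\ge c'$, $\sigma_K(Q_gA)\ge c'/2$ and $\sigma_K(Q_g)\ge c_1$. So the selection never stops early.

Whichever parcels are selected, $A_g-A=Q_g^{-1}(B_g-Q_gA)$. Hence $\sum_g\|A_g-A\|_F^2\le c_1^{-2}M\|B-QA\|_F^2$, which gives (A.5).

For $i\notin S_1\cup S_2$, each coordinate of the block-2 average is a sum of independent terms bounded by $C/d$, with total variance at most $C/d$. Bernstein's inequality, (A.5) and the projection onto the ball give $\|z_i-A\pi_i\|\le C(w+\varepsilon_1)$ for all these $i$ w.h.p.

The same argument applies to $\tilde Q$. For $i\in S_1\cup S_2$ it gives
$$\|z_i-A\pi_i\|\le J^{-1/2}\|\tilde Q\tilde z_i-B\pi_i\|\le C(w+\varepsilon_1).$$
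Now (A.2) and (A.5) give (A.6). ∎

**Lemma 4.** *Fix $Q$ and parcels that satisfy (A.5). Fix a subject $i\notin S_1\cup S_2$, a unit vector $u$ and a number $s$. Put $t_i=u'\bar A\pi_i$, and suppose that $x_i=1+(t_i-s)/(3h)$ lies in $[-1,2]$. If $c_2$ is small enough, every $P$ of degree at most $D$ with $\max_{[-1,1]}|P|\le1$ satisfies*
$$\big|\mathbb EP[i;u,s]-P(x_i)\big|\le\frac\tau h\max_{[-1,\max(1,x_i)]}|P|,\qquad\mathbb E\big(P[i;u,s]^2\big)\le N^\eta.$$

*Proof.* Take $c_2\le c_0^2/(12K^2)$, so that $D\le q$. Let $y_1,\dots,y_q$ be independent real variables with $\sum_g\mathbb Ey_g=0$, and put $\sigma^2=q^{-1}\sum_g\mathbb Ey_g^2$. For complex $z$ with $|z|=r$,
$$\mathbb E\prod_g|1+zy_g|^2=\prod_g\big(1+2\,\mathrm{Re}(z)\,\mathbb Ey_g+r^2\mathbb Ey_g^2\big)\le e^{r^2q\sigma^2}.$$
Apply Parseval's identity on the circle with $r^2=k/(q\sigma^2)$, and use $\binom qk\ge(q/k)^k$. This gives
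$$\mathbb E\,\mathsf U_k(y)^2\le(ek\sigma^2/q)^k,\qquad1\le k\le q.\tag{A.7}$$

Take $y_g=x_{ig}-x_i$, whose means sum to zero. The identity $\mathsf U_k(x_i\mathbf 1+y)=\sum_l\binom kl x_i^{k-l}\mathsf U_l(y)$ turns (2) into
$$P[i;u,s]=\sum_kP^{(k)}(x_i)\,\mathsf U_k(y)/k!.$$

For the mean, independence gives $\mathbb E\mathsf U_k(y)=\mathsf U_k(\mathbb Ey)$. Apply (A.7) to the deterministic vector $\mathbb Ey$, which has $\sigma\le C\varepsilon_1/h$ by (A.5). Markov's polynomial inequality bounds $|P^{(k)}(x_i)|$ by $D^{2k}$ times the maximum in the statement. Since $k^{k/2}/k!\le e^k$, the bias is at most that maximum times
$$\sum_{k\ge1}\left(\frac{CD^2\varepsilon_1}{h\sqrt q}\right)^k.$$
We have $q\gtrsim J$, so $\varepsilon_1/\sqrt q\lesssim\tau N^{-\eta}$. Also $D\le\log N$ and $\tau/h\le N^{-1/4}$. The series is therefore at most $\tau/h$.

For the second moment, (A.4) and (A.5) show that $y$ has $\sigma^2\le C/(pw^2)$. Note that $dw^2=\min(d,\log N)$. By (A.7), for $k\le D$,
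$$\|\mathsf U_k(y)\|_{L^2}\le r^k,\qquad r=C\max\{1,\sqrt{\log N/d}\}.$$
Cauchy's estimate on the circle of radius $2r$ about $x_i$ now gives
$$\|P[i;u,s]\|_{L^2}\le2(5+4r)^D\le(e+\log N/d)^{CD}\le N^{Cc_2}.$$
Take $c_2$ small enough that $Cc_2\le\eta/2$. ∎

We now prove the theorem. Fix $u\in\mathcal U$ and put $t^*=f_{\bar A}(u)$. Every class has a pure subject, so $t^*=\max_it_i$. By (A.6),
$$t^*-2h\le\max_{i\le N}u'z_i-h\le t^*.\tag{A.8}$$

To analyze $\Phi$, condition only on the trials of $S_1\cup S_2$ and the block-2 trials of $S_3$. Assume that (A.5) holds and that the bound in (A.6) holds for $i\in S_3$. Then $s_0$ and $\mathcal I$ are fixed, while the block-1 trials of $S_3$ keep their original law.

For $i\in\mathcal I$ we have $t_i\in[s_0-4h,s_0+h]$, so $x_i\in[-2/3,2]$ at every grid point. Lemma 4 gives
$$|\mathbb ET_D[i;u,s]-T_D(x_i)|\le\tfrac12\max\{1,T_D(x_i)\},\qquad\mathrm{Var}\,\Phi(s)\le N^{1+\eta}.$$
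There are $O(\log^2N)$ pairs $(u,s)$, so w.h.p. $|\Phi(s)-\mathbb E\Phi(s)|\le N$ for all of them.

If $s\ge t^*$, then every $x_i\le1$, and $\Phi(s)\le5N/2$. Together with (A.8), this gives $\hat f(u)\le t^*$.

For the other direction, put $\ell=\log(eN/m)$ and $\Delta=108h(\ell/D)^2$. Suppose first that $2\Delta<h$. Then $\ell\le\frac12\log N$, so $m\ge\sqrt N$. Thus $S_3$ contains at least $m/10$ subjects with $t_i=t^*$. They all belong to $\mathcal I$, and $|s_0-t^*|\le h$. Some grid point $s$ therefore lies in $[t^*-2\Delta,t^*-\Delta]$. At this point, each of those subjects satisfies
$$x_i\ge1+36(\ell/D)^2\ge\cosh(6\ell/D),\qquad T_D(x_i)\ge\cosh(6\ell)\ge200N/m.$$
Every other term of $\Phi(s)$ has mean at least $-3/2$. Hence $\Phi(s)\ge10N-3N/2-N>3N$, and so $\hat f(u)\ge t^*-2\Delta$.

If $2\Delta\ge h$, we use (A.8) instead. In both cases,
$$0\le t^*-\hat f(u)\le\min(2h,4\Delta)\lesssim\varepsilon+\min(w,\delta_m).$$
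We also have $|t^*-f_A(u)|\le C\varepsilon_1\le C(\varepsilon+\delta)$. Since $A$ is feasible in step 4, Lemma 1 gives, after relabelling the classes,
$$\|\hat A-A\|_F\le C\big(\varepsilon+\min(w,\delta_m)\big).\tag{A.9}$$

Clipping does not increase the error, and $\|\Theta\|_F\ge c_0\rho\sqrt J$. So
$$\|\hat\Theta-\Theta\|_F/\|\Theta\|_F\le C(\|\hat A-A\|_F+\varepsilon_1),\tag{A.10}$$
which proves the first bound. The definition of $\hat\pi_i$ gives
$$\|A(\hat\pi_i-\pi_i)\|\le2\|\hat A-A\|+2\|z_i-A\pi_i\|\lesssim\varepsilon+w.$$
Since $\sigma_K(A)\ge c_0/2$, the second bound follows. ∎

### A.3. Proof of Theorem 2

Assume (A.1). Here $m\ge c_0N$, so $\delta_m\lesssim\delta$. If $\varepsilon>\delta$, Theorem 1 already gives the claim. Suppose therefore that $\varepsilon\le\delta$, so that $h\asymp w$.

We first show that
$$\tau\le\varepsilon+\delta^{1+\alpha}.\tag{A.11}$$
If $J\ge N^{4\eta}$, then $\tau\le v\sqrt{J/N}\le\varepsilon$. Otherwise $d\le MJ\le J^2<N^{8\eta}$. In that case $\delta\ge N^{-5\eta}$, and $\delta^{1+\alpha}\ge N^{-1/4}\ge\tau$.

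Condition on everything except the trials of $S_5$ in blocks 1 and 3, which GoM-CT does not use. Assume the events of Section A.2. By (A.5) and (A.9), we can choose $C_2$ so that $\|\hat A-\bar A\|\le C_2\delta$.

Fix $k$, and take $u,s,\mathcal I$ from Algorithm 3. Put $y_i=1-\Pi(i,k)$, and define $t_i,x_i$ as in Lemma 4. Since $\sigma_K(\hat A)\ge c_0/4$, we have $u'\bar A(e_k-e_l)\ge c_0/8$ for $l\ne k$. We also have $0\le s-u'\bar Ae_k\le2C_2\delta\le h$. Consequently,
$$c_0y_i/8\le s-t_i\le4h\qquad(i\in\mathcal I).$$
Thus $x_i\in[-1/3,1]$ and $y_i\le Ch$ on $\mathcal I$. Moreover, $\mathcal I$ contains every pure subject of class $k$ in $S_5$.

*The kernel.* On $[-1,1]$ we have $0\le1-T_\nu(x)\le\min\{2,\nu^2(1-x)\}$. Since $h/\nu^2\lesssim\delta$,
$$0\le\varphi(x_i)\le\min\{1,C\delta/y_i\}^{\alpha+2}.\tag{A.12}$$
Also $\varphi(1)=1$ and $\deg\varphi\le(\alpha+3)c_3L$. A pure subject of class $k$ has $1-x_i\le C_2/L^2$. For small $c_3$ we therefore have $\deg\varphi\le D$, and Markov's polynomial inequality gives $\varphi(x_i)\ge1/2$ for these subjects.

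*The denominator.* By Lemma 4, $\sum_{i\in\mathcal I}\varphi[i;u,s]$ has mean at least $c_0N/20-N\tau/h$ and variance at most $N^{1+\eta}$. It is therefore at least $c_0N/40$ w.h.p.

*The numerator.* Let $A^\circ$ be the average of $A_g$ over block 3, and put
$$V=\sum_{i\in\mathcal I}\varphi[i;u,s]\,(\bar Y_i-A^\circ e_k).$$
The two factors in each term are independent. The second has mean $A^\circ(\pi_i-e_k)$, whose norm is at most $Cy_i$. Lemma 4 gives
$$\|\mathbb EV\|\le C\sum_{i\in\mathcal I}\varphi(x_i)y_i+CN\tau.$$
Split the last sum into the range $0<y_i\le\delta$ and the ranges $2^{l-1}\delta<y_i\le2^l\delta$ for $l\ge1$. By (A.12) and Condition 2, it is at most
$$C\sum_{l\ge0}2^{-l(\alpha+1)}\delta\big(N(2^l\delta)^\alpha+\log N\big)\lesssim N\delta^{1+\alpha}+\delta\log N.$$
Here $\delta\log N\le v\log^{3/2}N\le N\tau$.

By (A.4), $\mathbb E\|\bar Y_i-A^\circ e_k\|^2\lesssim1/d+h^2\lesssim v^2\log N$ on $\mathcal I$. Therefore
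$$\mathbb E\|V-\mathbb EV\|^2\lesssim N^{1+\eta}v^2\log N.$$
Since $(N\tau)^2=N^{1+4\eta}v^2$, we have $\|V-\mathbb EV\|\le N\tau$ w.h.p.

These bounds and $\|A^\circ-A\|\le C\varepsilon_1$ give $\|\hat A_*-A\|_F\lesssim\delta^{1+\alpha}+\tau+\varepsilon_1$. Inequality (A.10) holds for $\hat\Theta_*$ and $\hat A_*$ as well, so (A.2) and (A.11) finish the proof. ∎

### A.4. Proof of Theorem 3

We may let the estimator see all the trials. Let $J_0=\lfloor J/(2K)\rfloor\ge J/(4K)$. Define $B^0$ to have $J_0$ *anchor* rows equal to $\frac14\mathbf 1'+\frac12e_k'$ for each $k$. Its other $J_1\ge J/2$ rows equal $\frac12\mathbf 1'$. The anchor rows alone give $\sigma_K(B^0)\ge\sqrt{J_0}/2\ge2c_0\sqrt J$.

For $b,\tilde b\in[1/4,3/4]$, we will use
$$\chi^2\big(\mathrm{Ber}(p\tilde b)\,\|\,\mathrm{Ber}(pb)\big)=\frac{p(b-\tilde b)^2}{b(1-pb)}\le6p(b-\tilde b)^2.\tag{A.13}$$
It suffices to prove the lower bound for each term of the rate separately.

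**The term $\varepsilon$.** Let all subjects be pure, with independent uniform labels. With probability $1-O(1/N)$, each class has at least $N/(2K)$ subjects.

For $\omega\in\{\pm1\}^{J_1}$ and $\gamma\le1/4$, obtain $B_\omega$ by adding $\gamma\omega_j(e_1-e_2)'$ to the $j$-th non-anchor row of $B^0$. On the event above, $(\Pi,\rho B_\omega)\in\mathcal G_m\cap\mathcal H_\alpha$.

Let $\mathsf P_\omega$ be the law of one subject's trials, and let $\tilde\omega$ differ from $\omega$ only at $j$. In class $k$ under $\omega$, let $\mathsf F_k$ be the law of the trials of that item and $\mathsf G_k$ the law of the other trials. Flipping $\omega_j$ exchanges $\mathsf F_1$ and $\mathsf F_2$. By convexity and (A.13), $\mathrm{KL}(\mathsf P_{\tilde\omega}\|\mathsf P_\omega)\le C\rho\gamma^2$.

We also have
$$\mathsf P_\omega-\mathsf P_{\tilde\omega}=K^{-1}(\mathsf F_1-\mathsf F_2)\otimes(\mathsf G_1-\mathsf G_2),\qquad\mathsf P_\omega\ge K^{-1}\mathsf F_1\otimes\mathsf G_1.$$
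For $d\le1$ this gives
$$\mathrm{KL}(\mathsf P_{\tilde\omega}\|\mathsf P_\omega)\le\chi^2(\mathsf F_2\|\mathsf F_1)\,\chi^2(\mathsf G_2\|\mathsf G_1)\le(e^{24\rho\gamma^2}-1)(e^{2d}-1)\le C\rho\gamma^2d.$$
The divergence for all $N$ subjects is thus at most $CN\rho\gamma^2\min(1,d)\le C\gamma^2/\varepsilon^2$.

Take $\gamma=c\min(1,\varepsilon)$. By Pinsker's inequality, neighbouring laws are within $1/4$ in total variation. For uniform $\omega$, any estimator then gets each coordinate wrong with probability at least $3/8$. Hence it gets at least $J_1/8$ coordinates wrong with probability at least $1/4$.

If $\omega$ and $\hat\omega$ differ in $J_1/8$ or more coordinates, then
$$\min_{\mathcal P}\|B_{\hat\omega}-B_\omega\mathcal P\|_F\ge\min(\sqrt{J_0},\gamma\sqrt{J_1}),$$
because the anchor rows contribute at least $\sqrt{J_0}$ when $\mathcal P\ne I$. Apply this to the $\hat\omega$ for which $\rho B_{\hat\omega}$ is nearest to $\hat\Theta$ up to permutation. We obtain $\mathrm{err}(\hat\Theta)\ge c\gamma$ with probability at least $1/4$. Removing the exceptional labels leaves probability at least $1/5$.

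**The terms $\delta_m$ and $\delta^{1+\alpha}$.** From now on, let
$$D=\min\big\{n,\ \lceil C_3\log N/\log(e+\log N/d)\rceil\big\}$$
with $C_3\ge8$ a large constant. Note that $D\lesssim\max(1,L)$.

**Lemma 5.** *Let $0<r\le1/2$, $\bar\theta=wr^2/2$ and $0<\theta\le\bar\theta$. There are probability measures $\mu_0$ on $\{0\}\cup[\bar\theta,w/2]$ and $\mu_1$ on $\{\theta\}\cup[\bar\theta,w/2]$ whose moments agree up to order $D$, such that*
$$\min\{\mu_0(\{0\}),\mu_1(\{\theta\})\}\ge\Big(1+\frac{\theta}{2\bar\theta}e^{4Dr}\Big)^{-1}.$$

*Proof.* Put $T(x)=T_D\big((w/2+\bar\theta-2x)/(w/2-\bar\theta)\big)$. Let $\bar\theta=x_0<\dots<x_D=w/2$ be the points with $T(x_l)=(-1)^l$. Let $\lambda_l$ be the Lagrange basis polynomials at these points, and set $\beta_l=\lambda_l(0)-\lambda_l(\theta)$. Then
$$P(0)-P(\theta)=\sum_l\beta_lP(x_l)\qquad\text{whenever }\deg P\le D.$$
In particular, $\sum_l\beta_l=0$.

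On $(-\infty,\bar\theta]$, each $(-1)^l\lambda_l$ is nonnegative and nonincreasing, and $T$ is convex and positive. Therefore
$$\sum_l|\beta_l|=T(0)-T(\theta)\le\frac\theta{\bar\theta}T(-\bar\theta)=\frac\theta{\bar\theta}T_D\Big(\frac{1+3r^2}{1-r^2}\Big)\le\frac\theta{\bar\theta}e^{4Dr}.$$
The last step uses $(1+3r^2)/(1-r^2)\le\cosh4r$.

Give $\mu_0$ weight $1$ at $0$ and weight $\max(-\beta_l,0)$ at $x_l$. Give $\mu_1$ weight $1$ at $\theta$ and weight $\max(\beta_l,0)$ at $x_l$. Divide all weights by $1+\frac12\sum_l|\beta_l|$. ∎

*Two hypotheses.* Let $b_1,\dots,b_K$ be the columns of $B^0$, and put $b(x)=(1-x)b_1+xb_2$. Let $B^1=B^0Z$ with $Z=I+\theta(e_2-e_1)e_1'$. This replaces $b_1$ by $b(\theta)$. Since $\sigma_K(Z)\ge1/2$, both matrices satisfy Condition 1. Moreover,
$$\min_{\mathcal P}\|B^1-B^0\mathcal P\|_F\ge\theta\sqrt{J_0/2}.$$

Under hypothesis $\iota\in\{0,1\}$, take $\Theta=\rho B^\iota$. Let $N_1=\lfloor N/(2K)\rfloor$. The subjects are of three kinds.

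- Each class $k\ge2$ has $N_1$ pure subjects.
- Another $N_1$ *fixed* subjects have a mean, specified below, that is the same under both hypotheses.
- The remaining *random* subjects, at least $N/2$ in number, have means $\rho b(x)$ with independent $x\sim\mu_\iota$.

These are valid memberships. The weight of a random subject in class 2 is $x$ under hypothesis 0 and $(x-\theta)/(1-\theta)$ under hypothesis 1.

*The hypotheses are indistinguishable.* Consider the trials of a subject with mean $\rho b(x)$. Their likelihood ratio with respect to $x=0$ is $\prod_a(1+x\xi_a)$. At $x=0$ the $\xi_a$ are independent and centered, and $\mathbb E\xi_a^2\le2p$ by (A.13). The coefficients of the powers $x^k$ are orthogonal. They have second moments at most $(2d)^k/k!$ and vanish for $k>n$.

By moment matching, the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$\sum_{D<k\le n}\frac{(2dw^2)^k}{k!}\le\sum_{D<k\le n}\Big(\frac{2edw^2}k\Big)^k.$$
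Put $y=\log N/d$, so that $dw^2=\log N/\max(1,y)$. Every $k$ in the sum exceeds $C_3\log N/\log(e+y)$. For large $C_3$, this implies $2edw^2/k\le\frac12(e+y)^{-1/2}$. The sum is then at most $N^{-C_3/2}\le N^{-4}$.

The laws of the full data are therefore within $1/N$ in total variation. So under one of the two hypotheses, $\mathrm{err}(\hat\Theta)\ge c\theta$ with probability at least $0.45$. It remains to choose $r$ and $\theta$ so that, under each hypothesis, the parameters lie in the required class with probability at least $0.9$.

*Part (i).* Take $r=\min\{1/2,\ \log(N/(32m))/(4D)\}$ and $\theta=\bar\theta$. Give the fixed subjects the mean $\rho b(\theta)$. The non-random subjects alone give $\sigma_K(\Pi)\ge\sqrt{N_1}/2\ge c_0\sqrt N$.

Under hypothesis 1, each class has at least $N_1\ge m$ pure subjects. Under hypothesis 0, Lemma 5 gives $\mu_0(\{0\})\ge32m/N$. The number of pure subjects of class 1 is then binomial with mean at least $16m$. By Chebyshev's inequality, it is at least $m$ with probability at least $0.9$.

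Finally,
$$\theta\gtrsim w\min\{1,\log(eN/m)/L\}^2\gtrsim\min(1,\delta_m).$$
The last step is immediate if $w=1$, and it follows from $L\ge\frac12\log N$ if $w<1$.

*Part (ii).* Take $r=1/(2D)$ and $\theta=\bar\theta(\bar\theta/2)^\alpha/400$. Make the fixed subjects pure in class 2.

By Lemma 5, a random subject is mixed with probability at most $(\bar\theta/2)^\alpha/100$ under either hypothesis. With probability at least $0.9$, there are thus at most $N(\bar\theta/2)^\alpha/10$ mixed subjects. On this event every class has at least $N_1\ge c_0N$ pure subjects, which also gives $\sigma_K(\Pi)\ge c_0\sqrt N$.

All weights of a mixed subject are at most $1-\bar\theta/2$. The count in Condition 2 is therefore zero for $t<\bar\theta/2$ and at most $Nt^\alpha$ for $t\ge\bar\theta/2$. So the parameters lie in $\mathcal H_\alpha$.

Since $\bar\theta=w/(8D^2)\gtrsim\min(1,\delta)$, we have $\theta\gtrsim\min(1,\delta^{1+\alpha})$. ∎

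## References

[1] M. A. Woodbury, J. Clive, A. Garson. Mathematical typology: a grade of membership technique for obtaining disease definition. *Computers and Biomedical Research* 11 (1978).

[2] H. Qing. Finding mixed memberships in categorical data. arXiv:2312.01565.

[3] L. Chen, Y. Gu. A spectral method for identifiable grade of membership analysis with binary responses. arXiv:2305.03149.

[4] L. Chen, C. Huang, Y. Gu. Generalized grade-of-membership estimation for high-dimensional locally dependent data. arXiv:2412.19796.

[5] Z. Xu, Y. Gu. Covariate-assisted grade of membership models via shared latent geometry. arXiv:2601.17265.

[6] H. Qing. Mixed membership sub-Gaussian models. arXiv:2604.22633.

[7] D. Snider, Z. Lyu, J. Kang, Y. Gu. Mixed membership model of low-rank matrices with multimodal extension. arXiv:2608.18953.

[8] C. Bhattacharyya, R. Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz(data)})$ time via subset smoothing. *SODA* (2020).

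[9] J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, J. Wang. Improved algorithm and bounds for successive projection. arXiv:2403.11013.

[10] F. Noskov, M. Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.

[11] X. Nguyen. Posterior contraction of the population polytope in finite admixture models. arXiv:1206.0068.

[12] The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

[13] A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. arXiv:1809.08330.

[14] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. arXiv:1504.01227.

[15] Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. arXiv:1212.1527.

[16] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS* (2017).

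[17] V.-E. Brunel, J. M. Klusowski, D. Yang. Estimation of convex supports from noisy measurements. arXiv:1804.09879.

[18] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165 (2016).

[19] V. Q. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS* (2013).

[20] A. R. Zhang, T. T. Cai, Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics* 50 (2022).

[21] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. Preprint (2024).

[22] E. Mammen, A. B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics* 27 (1999).
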